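# The Outlier Tolerance of Robust Euclidean Embedding with Complete Data: a Tight $1/\sqrt r$ Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines, up to a constant factor, the largest fraction of adversarial outliers that robust Euclidean embedding (REE) can correct in high dimension, for complete data and unit weights. We prove that, for *every* configuration of distinct points affinely spanning $\mathbb R^r$, corrupting a fraction $O(1/\sqrt r)$ of the distances at each point can make all global minimizers in $\mathbb R^r$ wrong. The same holds for the $\ell_1$ model with squared distances. We then show that this order is attained. For large $r$ and at least $\mathrm{poly}(r)$ random points on the unit sphere, with high probability both models recover the points under any corruption of a fraction $c/\sqrt r$ per point. The earlier guarantees for robust multidimensional scaling known to us are of order $1/r$. For these random points, the truth remains a local minimizer in $\mathbb R^r$ up to a fraction independent of $r$. Our constant for REE is large, so the results concern growth in $r$ and give no information for $r=2,3$.

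**Keywords** Euclidean embedding · Euclidean distance matrix · outliers · exact recovery · isotropic position

**Mathematics Subject Classification** 51K05 · 62F35 · 90C22 · 90C26

## 1 Introduction

Zhou, Xiu and Qi [24] developed an efficient penalty method for robust Euclidean embedding. They proved that its accumulation points are stationary for the penalized problem, and that global minimizers of that problem are $\epsilon$-optimal for REE when the penalty is large. The reason for working with this nonsmooth and nonconvex model is its resistance to outliers. We ask how much resistance could be obtained if the model were solved perfectly. The answer decreases with the dimension, however favourably the points are placed.

### 1.1 Problem description

For $Y=(y_1,\dots,y_n)$ write $d_{ij}(Y):=\|y_i-y_j\|$. Given dissimilarities $\delta_{ij}>0$ for all pairs, consider

$$\min_{y_1,\dots,y_n\in\mathbb R^r}\ f_q(Y):=\sum_{i<j}\big|d_{ij}(Y)^q-\delta_{ij}^q\big|. \tag{1}$$

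The case $q=1$ is REE, and the case $q=2$ is robust multidimensional scaling (rMDS). They are problems (3) and (4) of [24] with unit weights.

Throughout, the true configuration $X=(x_1,\dots,x_n)$ consists of distinct points whose affine hull is $\mathbb R^r$. In particular $n>r$. We put $d_{ij}:=d_{ij}(X)$ and identify a graph on $\{1,\dots,n\}$ with its edge set.

**Definition 1** The data are an *$\alpha$-corruption* of $X$ if $\delta_{ij}=d_{ij}$ outside a graph $B$ of maximum degree at most $\alpha n$. The *tolerance* $\tau_q(X)$ is the supremum of those $\alpha$ such that, for every $\alpha$-corruption, all global minimizers of (1) are congruent to $X$.

The data themselves can withstand a large $\alpha$. Two configurations having the same data as an $\alpha$-corruption agree on a graph of minimum degree at least $n-1-2\alpha n$. This graph is $r(r+1)$-connected when $\alpha\le\frac14-\frac{r(r+1)}{4n}$. Villányi [22] proved that the edge lengths of such a graph determine a generic configuration in $\mathbb R^r$ up to congruence. Moreover, $\ell_1$ regression with a sufficiently tall Gaussian design corrects any fraction of errors below about $0.239$, in every dimension [9]. One might therefore expect a dimension-free tolerance for well-placed points.

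### 1.2 Approach and main contributions

Our main conclusion is that, for absolute constants $r_0$ and $C_0$,

$$\sup_X\ \tau_q(X)=\Theta\big(1/\sqrt r\big)\qquad (q\in\{1,2\},\ r\ge r_0,\ n\ge r^{C_0}). \tag{2}$$

More precisely, we prove the following.

(i) **Every configuration fails.** We have $\tau_2(X)\le 1/(\sqrt r-5)$ for $r\ge36$ (Thm. 1). For REE and any $\kappa\ge1$, some $O(\kappa/\sqrt r)$-corruption makes the truth cost more than $\kappa$ times the optimum (Thm. 2). Nothing further is assumed about $n$ or the shape of $X$. The failure carries over to the penalized model of [24], for every penalty parameter, if its box constraint admits the competing configuration (Cor. 1).

(ii) **The order is attained.** For $r\ge r_0$ and $n\ge r^{C_0}$, random points on the sphere are, with high probability, recovered from every $(c/\sqrt r)$-corruption. This holds even if the dimension constraint is dropped (Thm. 3(i) and Prop. 1).

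(iii) **The failure is global.** The same points remain a local minimizer in $\mathbb R^r$ under every $c$-corruption (Thm. 3(ii)). Between the two thresholds there are thus data for which a local minimizer is exactly right and every global minimizer is wrong.

The construction behind (i) splits each point into two orthogonal components. It keeps the first, and rotates the second onto one of about $\sqrt r$ mutually orthogonal axes, or onto a diagonal between two of them. The splitting is chosen so that the second components are nearly orthogonal on average. Points sent to different axes then almost keep their distance, and the adversary corrupts the pairs that share an axis.

For squared distances this takes only a few lines. For REE, a change in a squared distance is divided by the distance itself, so pairs at very different scales compete. Two combinatorial lemmas (Lemmas 4 and 5) handle all scales at once, without a logarithmic loss.

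### 1.3 Organization of the paper

Sect. 2 reviews related work, and Sect. 3 prepares the construction. The bounds for arbitrary configurations are proved in Sect. 4 and the matching recovery result in Sect. 5. Sect. 6 gives an example with a small explicit constant, and Sect. 7 concludes.

## 2 Literature Review

### 2.1 On robust embedding

Least absolute residuals were used for scaling by Heiser [14]. Cayton and Dasgupta [2] proposed a semidefinite program (SDP) for the squared-distance model. Statistical error bounds for a regularized convex model were obtained in [23]. Minimizing the *number* of violated distances is studied from the viewpoint of approximation algorithms in [1, 10].

The closest recovery result is that of Deng and Wang [7], who use the corruption model of Definition 1. Their alternating projection method tolerates $\alpha$ of order $1/r$ when the incoherence and the condition number are bounded. Kundu, Tasissa and Cai [16] obtain the same dependence on $r$ with anchors, and it is also the standard order in robust principal component analysis [20]. These results need weaker assumptions than our Thm. 3, but their fraction is smaller by a factor of order $\sqrt r$. For random rank-one measurements, $\ell_1$ fitting over the semidefinite cone is analysed in [13, 19].

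Concentration of distances is known to harm metric scaling of high-dimensional data; see [6]. Our example in Sect. 6 exploits that effect, whereas Thms. 1 and 2 assume no concentration. We know of no earlier bound on the tolerance of (1) that tends to zero with $r$ for all configurations.

### 2.2 On the tools

Lemma 1 is the usual null space argument of $\ell_1$ recovery [8]. Lemma 2 adapts the determinant argument behind the positions of Lewis [18] and Forster [11] to weights on pairs. Lemma 4 combines density nets [4] with the farthest-point ordering of Gonzalez [12].

In Sect. 5 we use positive semidefinite stress matrices. They go back to Connelly [5], and their spectral gap was used for stable localization by Javanmard and Montanari [15]. Pairing a bounded dual certificate with an $\ell_1$ estimate on the tangent space follows the analysis of PhaseLift [3, 13].

## 3 Background and Technical Lemmas

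### 3.1 A criterion for recovery

For a configuration $Y$ and a graph $B$, define

$$Z_{ij}:=d_{ij}(Y)^2-d_{ij}^2,\qquad e_{ij}:=|d_{ij}(Y)^q-d_{ij}^q|,\qquad e(B):=\sum_{\{i,j\}\in B}e_{ij}.$$

We write $B^c$ for the complementary graph. Sums over a graph count each pair once.

**Lemma 1** *(i) If the data are correct outside $B$, then $f_q(Y)-f_q(X)\ge e(B^c)-e(B)$.*

*(ii) If $e(B)>\kappa\, e(B^c)$, then there are positive data, correct outside $B$, with $f_q(X)>\kappa f_q(Y)$.*

*Proof* For (i), apply the triangle inequality on $B$. For (ii), put $\delta_{ij}:=d_{ij}(Y)+\eta$ on $B$. As $\eta\downarrow0$, we have $f_q(X)\to e(B)$ and $f_q(Y)\to e(B^c)$. □

### 3.2 Splitting a configuration

Let $E\subseteq\mathbb R^r$ be a linear subspace of dimension $k\ge3$, and let $p_i$ be the orthogonal projection of $x_i$ onto $E$. The $p_i$ span $E$. Fix an integer $1\le m\le k$ and a symmetric nonnegative matrix $w$ with $w_{ij}>0$ for $i\ne j$.

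**Lemma 2** *There are numbers $a_i\ge0$, unit vectors $\theta_i\in E$, a symmetric operator $0\preceq A\preceq I$ on $E$, and points $u_i\in\mathbb R^{r-m}$ such that $\Phi:=\sum_{i,j}w_{ij}a_ia_j>0$ and, with*

$$\pi_{ij}:=\frac{w_{ij}a_ia_j}{\Phi},\qquad \pi_i:=\sum_j\pi_{ij},\qquad z_i:=a_iA\theta_i,\qquad \gamma_i:=\|A\theta_i\|,$$

*the following hold.*

*(i) $\sum_i\pi_i\theta_i\theta_i^T=I/k$.*

*(ii) $\sum_i\pi_i(1-\gamma_i)\le m/k$.*

*(iii) $\|z_i\|\le\|p_i\|$ and $d_{ij}^2=\|u_i-u_j\|^2+\|z_i-z_j\|^2$.*

*Proof* For positive definite $M$ on $E$, put $a_i(M):=(p_i^TMp_i)^{1/2}$. We minimize the resulting $\Phi(M)$ subject to $\det M=1$.

To see that a minimizer exists, fix $k$ of the $p_i$ that form a basis. Let $a'\ge a''$ be the two largest values of $a_i(M)$ among them. By Hadamard's inequality, $a'(a'')^{k-1}$ is bounded below by a positive constant. Hence $\Phi(M)$ is at least a positive constant times $(a')^{(k-2)/(k-1)}$, which tends to infinity with $\|M\|$.

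The function $\Phi$ is smooth and homogeneous of degree one. So the gradient of $\log\Phi-\frac1k\log\det M$ vanishes at the minimizer:

$$\sum_{i:\,p_i\ne0}\frac{\pi_i}{a_i^2}\,p_ip_i^T=\frac1kM^{-1}.$$

Set $\theta_i:=M^{1/2}p_i/a_i$, with $\theta_i$ an arbitrary unit vector if $p_i=0$. This gives (i), which is unaffected by rescaling $M$.

Rescale $M$ so that its $m$th largest eigenvalue is $1$. Let $A$ have the eigenvectors of $M$, with eigenvalue $\min\{1,\mu^{-1/2}\}$ where $M$ has eigenvalue $\mu$. Then $I-A^2$ has rank less than $m$. Therefore

$$\sum_i\pi_i(1-\gamma_i)\le\sum_i\pi_i(1-\gamma_i^2)=\operatorname{tr}(I-A^2)/k\le m/k.$$

Finally, extend $N:=AM^{1/2}$ by zero on $E^\perp$. Then $0\preceq N\preceq I$ and $z_i=Nx_i=Np_i$. At least $m$ eigenvalues of $N$ equal $1$. So the points $u_i:=(I-N^2)^{1/2}x_i$ lie in a subspace of dimension at most $r-m$, and (iii) follows. □

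Put $\chi_{ij}:=|\theta_i^TA^2\theta_j|$. We will use the facts

$$\sum_j\pi_j=1,\qquad \sum_j\pi_j\chi_{ij}^2\le\frac1k\quad\text{for every }i. \tag{3}$$

### 3.3 The competing configuration

The splitting has freed $m$ dimensions. We use them as axes for the components $z_i$.

**Lemma 3** *In the setting of Lemma 2, let $C_1,\dots,C_m$ be sets of indices, with each index in at least one and at most $\nu$ of them. Let $K$ be the union of the cliques on these sets. There is a configuration $Y$ in $\mathbb R^r$ such that $|Z_{ij}|\le4\|z_i\|\|z_j\|$ for all pairs, and*

$$w_{ij}|Z_{ij}|=2\Phi\pi_{ij}\chi_{ij}\ \text{ on }K^c,\qquad \sum_Kw_{ij}|Z_{ij}|\ge\frac{2\Phi}{\nu}\sum_K\pi_{ij}\gamma_i\gamma_j. \tag{4}$$

*Proof* Let $\hat v_i\in\mathbb R^m$ be the indicator vector of $\{g:i\in C_g\}$, normalized to unit length. For signs $\sigma_i$, put $y_i:=(u_i,\ \sigma_i\|z_i\|\hat v_i)$. By Lemma 2(iii),

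$$Z_{ij}=2\langle z_i,z_j\rangle-2\sigma_i\sigma_j\|z_i\|\|z_j\|\langle\hat v_i,\hat v_j\rangle.$$

The product $\langle\hat v_i,\hat v_j\rangle$ is zero on $K^c$ and lies in $[1/\nu,1]$ on $K$. This proves the first two claims. For independent uniform signs, $\mathbb E|Z_{ij}|\ge2\|z_i\|\|z_j\|/\nu$ on $K$. Some choice of signs therefore gives the last claim. □

## 4 A Bound for Every Configuration

### 4.1 Squared distances

**Theorem 1** *If $r\ge36$, then $\tau_2(X)\le1/(\sqrt r-5)$ for every $X$.*

*Proof* Apply Lemma 2 with $E=\mathbb R^r$, $m:=\lfloor\sqrt r\rfloor-4$, and $w_{ij}=1$ for all $i,j$, including $i=j$. Then $\pi_{ij}=\pi_i\pi_j$, and $\pi_i\le1/r$ by Lemma 2(i). Hence

$$\sum_{i\ne j}\pi_{ij}\gamma_i\gamma_j\ge(1-m/r)^2-1/r.$$

Partition the indices at random into $m$ classes whose sizes differ by at most one. Two given indices share a class with probability at least $(n/m-1)/(n-1)\ge1/m-1/r$. For some partition, Lemma 3 with $\nu=1$ thus gives

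$$e(K)\ge\Phi\Big(\frac1m-\frac1r\Big)\Big[\Big(1-\frac mr\Big)^2-\frac1r\Big]\ge\Phi\Big(\frac1m-\frac4r\Big)>\frac\Phi{\sqrt r}.$$

The last step uses $m\le\sqrt r-4$. On the other hand, (3), (4) and the Cauchy–Schwarz inequality give

$$e(K^c)\le\Phi\sum_{i,j}\pi_i\pi_j\chi_{ij}\le\Phi/\sqrt r.$$

The degrees of $K$ are less than $n/m$, so Lemma 1(ii) completes the proof. □

### 4.2 Ordering the points

For REE we have $e_{ij}=|Z_{ij}|/(d_{ij}+d_{ij}(Y))$, which suggests the weights $w_{ij}=1/d_{ij}$. These destroy the product form of $\pi_{ij}$ used above. The next lemma restores enough of it.

**Lemma 4** *Let $1\le h<n$ be an integer, $s:=\lceil n/h\rceil$ and $m:=2h$. After renumbering the points, there exist*

- *a partition of $\{1,\dots,n\}$ into intervals $G_1,\dots,G_m$, possibly empty, of size at most $s$,*
- *an affine subspace $\mathcal L$ of dimension less than $h$,*
- *a graph $B_0$ of maximum degree less than $s$, and*
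- *numbers $\ell_{ij}>0$ for $i<j$,*

*with the following properties.*

*(i) $d_{ij}\le7\ell_{ij}$, and both $x_i$ and $x_j$ are within $2\ell_{ij}$ of $\mathcal L$.*

*(ii) $\ell_{ij}\le10\,d_{ij}$ outside $B_0$.*

*(iii) $\ell_{ij}=\ell_{i'j}$ whenever $i,i'<j$ and $i,i'$ lie in the same interval.*

*Proof* Let $t_i$ be the radius of the smallest closed ball about $x_i$ containing at least $s$ points of $X$. Since $s\ge2$, we have $t_i>0$. Also $|t_i-t_j|\le d_{ij}$. Let $B_0$ consist of the pairs with $d_{ij}<\min\{t_i,t_j\}$. Its degrees are less than $s$.

Scan the points by increasing $t_i$. Call $x_i$ a landmark if its ball shares no point of $X$ with the ball of an earlier landmark. There are at most $n/s\le h$ landmarks, and each $x_i$ is within $2t_i$ of one. Let $\mathcal L$ be their affine hull.

List the landmarks as $b_1,b_2,\dots$, each being farthest from the set of its predecessors. Let $\omega_l$ be the distance from $b_l$ to that set, with $\omega_1:=\infty$. The $\omega_l$ are nonincreasing. Given $i$, let $l$ be the last index with $\omega_l\ge t_i$. Every landmark is within $t_i$ of $\{b_1,\dots,b_l\}$. We can therefore choose $b(i)$ in this set with $\|x_i-b(i)\|\le3t_i$. Note that $b(i)$ is at distance at least $t_i$ from each of its predecessors.

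Renumber the points so that those with a later $b(i)$ come first, and those with the same $b(i)$ appear by increasing $t_i$. Cut each class of equal $b(i)$ into intervals of size $s$ and at most one shorter interval. This produces at most $n/s+h\le m$ intervals. For $i<j$ define

$$\ell_{ij}:=\max\{t_j,\ \|b(i)-b(j)\|\}.$$

Property (iii) is immediate.

We claim that $t_i\le\ell_{ij}$. If $b(i)=b(j)$, then $t_i\le t_j$. Otherwise $b(j)$ precedes $b(i)$, so $t_i\le\|b(i)-b(j)\|$. Property (i) follows, since $d_{ij}\le3t_i+\|b(i)-b(j)\|+3t_j$.

Outside $B_0$, the smaller of $t_i,t_j$ is at most $d_{ij}$ and the larger is at most $2d_{ij}$. Hence $\|b(i)-b(j)\|\le d_{ij}+3(t_i+t_j)\le10d_{ij}$, which proves (ii). □

### 4.3 Choosing the cliques

A random partition may miss the pairs that carry most of the weight. Instead, we let each point join at most one earlier interval.

**Lemma 5** *In the setting of Lemma 4, apply Lemma 2 with $w_{ij}=w_{ji}:=1/\ell_{ij}$ for $i<j$ and $w_{ii}:=0$. There are sets $C_1,\dots,C_m$ of size at most $2s$, covering each index once or twice, whose union of cliques $K$ satisfies*

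$$\beta:=\sum_K\pi_{ij}\ge\frac1{8m},\qquad \sum_{K^c}\pi_{ij}\chi_{ij}\le\frac{4m}{\sqrt k}\,\beta.$$

*Proof* Sums over $(g,j)$ will range over nonempty $G_g$ and indices $j>\max G_g$ with $\pi_j>0$. Put

$$P_{gj}:=\sum_{i\in G_g}\pi_{ij},\qquad Q_g:=1+\frac1s\sum_j\frac{P_{gj}}{\pi_j},\qquad \Gamma:=\sum_{g,j}\frac{P_{gj}^2}{Q_g\pi_j}.$$

Since $\sum_gP_{gj}\le\pi_j$, we have $\sum_gQ_g\le m+n/s\le2m$.

The numbers $\xi_{gj}:=P_{gj}/(Q_g\pi_j)$ satisfy

$$\xi_{gj}\ge0,\qquad\sum_g\xi_{gj}\le1,\qquad\sum_j\xi_{gj}\le s.$$

These constraints define an integral polytope, because the incidence matrix of a bipartite graph is totally unimodular. So they have a $0$–$1$ solution $\xi'$ with $\sum P_{gj}\xi'_{gj}\ge\sum P_{gj}\xi_{gj}=\Gamma$. Let $C_g:=G_g\cup\{j:\xi'_{gj}=1\}$. These sets have the required sizes and multiplicities.

Let $\beta_0$ be the sum of $\pi_{ij}$ over pairs $i<j$ in a common interval. Then $\beta\ge\beta_0+\Gamma$. By Cauchy–Schwarz,

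$$\tfrac12-\beta_0=\sum_{g,j}P_{gj}\le\Big(\Gamma\sum_{g,j}Q_g\pi_j\Big)^{1/2}\le(2m\Gamma)^{1/2}.$$

Hence $\beta\ge\beta_0+(\frac12-\beta_0)^2/(2m)\ge1/(8m)$.

For $i\in G_g$ put $\lambda_i:=a_i/\sum_{l\in G_g}a_l$, with $0/0:=0$. Lemma 4(iii) gives the product form $\pi_{ij}=\lambda_iP_{gj}$. Every pair of $K^c$ joins two different intervals. So Cauchy–Schwarz and (3) yield

$$\sum_{K^c}\pi_{ij}\chi_{ij}\le\sum_{g,j}\sum_{i\in G_g}\lambda_iP_{gj}\chi_{ij}\le\Gamma^{1/2}\Big(\sum_gQ_g\sum_{i\in G_g}\lambda_i\sum_j\pi_j\chi_{ij}^2\Big)^{1/2}\le\Big(\frac{2m\beta}k\Big)^{1/2}.$$

As $8m\beta\ge1$, the right side is at most $4m\beta/\sqrt k$. □

### 4.4 The bound for REE

**Theorem 2** *There is an absolute constant $C$ such that, for every $X$ and every $\kappa\ge1$, there are a $(C\kappa/\sqrt r)$-corruption of $X$ and a configuration $Y$ in $\mathbb R^r$ with*

$$f_1(X)>\kappa f_1(Y).$$

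*In particular, $\tau_1(X)\le C/\sqrt r$.*

*Proof* We take $C:=160000$, with no attempt to optimize it. Put $h:=\lfloor\sqrt r/(8000\kappa)\rfloor$. If $h=0$, all pairs may be corrupted, and we take $\delta_{ij}=2d_{ij}$ and $Y=2X$.

Suppose $h\ge1$. Apply Lemma 4, translate so that $0\in\mathcal L$, and let $E:=\mathcal L^\perp$. Then $k\ge r/2\ge16m^2$. Take the sets of Lemma 5, and let $Y$ be given by Lemma 3 with $\nu=2$. The graph $B:=K\cup B_0$ has maximum degree at most

$$5s\le10n/h\le C\kappa n/\sqrt r.$$

By Lemmas 2(iii) and 4(i), $\|z_i\|$ and $\|z_j\|$ are at most $2\ell_{ij}$. Thus $d_{ij}(Y)^2\le(49+16)\ell_{ij}^2$, and $d_{ij}+d_{ij}(Y)\le16\ell_{ij}$. Together with Lemma 4(ii), this gives

$$e_{ij}\ge\tfrac1{16}w_{ij}|Z_{ij}|\ \text{ for all pairs},\qquad e_{ij}\le10\,w_{ij}|Z_{ij}|\ \text{ outside }B_0.$$

Now use (4), Lemma 2(ii) and the inequality $\gamma_i\gamma_j\ge1-(1-\gamma_i)-(1-\gamma_j)$:

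$$e(B)\ge\frac\Phi{16}\sum_K\pi_{ij}\gamma_i\gamma_j\ge\frac\Phi{16}\Big(\beta-\frac mk\Big)\ge\frac{\Phi\beta}{32}.$$

The last step holds because $m/k\le1/(16m)\le\beta/2$. On the other hand, (4) and Lemma 5 give

$$e(B^c)\le20\Phi\sum_{K^c}\pi_{ij}\chi_{ij}\le\frac{80m}{\sqrt k}\,\Phi\beta.$$

Since $2560\,m/\sqrt k<8000\,h/\sqrt r\le1/\kappa$, we conclude that $e(B)>\kappa e(B^c)$. Lemma 1(ii) finishes the proof. □

The penalized model of [24] minimizes $f(D)+\rho g(D)$ over a box of matrices. Here $f(D)=\sum_{i,j}|\sqrt{D_{ij}}-\delta_{ij}|$, and $g\ge0$ vanishes on the squared-distance matrices of configurations in $\mathbb R^r$.

**Corollary 1** *Take the data, the graph $B$ and the configuration $Y$ of Thm. 2, and any box containing the matrix $(d_{ij}(Y)^2)$. For every $\rho>0$, every global minimizer $D$ of the penalized model satisfies*

$$\sum_B\big|\sqrt{D_{ij}}-d_{ij}\big|>\Big(1-\frac1\kappa\Big)\sum_B|\delta_{ij}-d_{ij}|.$$

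*Proof* Comparison with $Y$ gives $\sum_B|\sqrt{D_{ij}}-\delta_{ij}|\le f_1(Y)<f_1(X)/\kappa$. Since $f_1(X)=\sum_B|\delta_{ij}-d_{ij}|$, the triangle inequality proves the claim. □

For large $\kappa$, the output therefore retains nearly all of the error that the adversary introduced.

## 5 Configurations Attaining the Bound

In this section $\operatorname{avg}$ denotes the average over all indices or all ordered pairs. For $\psi\in\mathbb R^n$ put $\|\psi\|_p:=(\operatorname{avg}_i|\psi_i|^p)^{1/p}$. Let $F\subseteq\mathbb R^n$ be the space of affine functions evaluated on $X$, and let $P$ be the orthogonal projection onto $F$. The notation $\lesssim$ hides absolute constants.

We use three assumptions, which Subsect. 5.3 verifies for random points.

**Assumption 1:** $\|\psi\|_4\le2\|\psi\|_2$ for all $\psi\in F$.

**Assumption 2:** Some symmetric matrix $\Omega$ satisfies $\Omega P=0$, $\Omega\succeq\frac12(I-P)$, and $|\Omega_{ij}|\le3\sqrt r/n$ for $i\ne j$.

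**Assumption 3:** All $d_{ij}\le2$, and $\sum_{j:\,0<d_{ij}<1/2}d_{ij}^{-2}\le n/r$ for every $i$.

For a configuration $Y$ in any dimension, viewed as a matrix with rows $y_i$, put

$$\zeta:=\operatorname{avg}_{i,j}|Z_{ij}|,\qquad T:=\tfrac1n\|(I-P)Y\|_{\rm Fr}^2.$$

Thus $T$ measures how far $Y$ is from an affine image of $X$.

### 5.1 A dimension-free estimate

The next lemma shows that $Z$ can concentrate on a sparse graph only if $T$ is much larger than $\zeta$.

**Lemma 6** *Suppose Assumption 1 holds. Let $W$ be a symmetric nonnegative matrix with $\operatorname{avg}_jW_{ij}\le\eta$ and $\operatorname{avg}_jW_{ij}^2\le\eta$ for all $i$. Then*

$$\operatorname{avg}_{i,j}W_{ij}|Z_{ij}|\lesssim\sqrt{\eta\,\zeta(\zeta+T)}+\eta T.$$

*Proof* We may assume $\zeta>0$. Let $Z_i$ be the $i$th row of $Z$, and put $S:=\{i:\|Z_i\|_1\le64\zeta\}$. This set omits at most $n/64$ indices. Write $\|\psi\|_S:=\|1_S\psi\|_2$. Assumption 1 and Cauchy–Schwarz give $\|\psi\|_2^2\le2\|\psi\|_S^2$ on $F$.

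Let $R:\mathbb R^n\to F$ be the least-squares fit on $S$. Then $\|R\psi\|_2\le\sqrt2\|\psi\|_S$ for every $\psi\in\mathbb R^n$. By Hölder's inequality,

$$\tfrac12\|R\psi\|_2^2\le\|R\psi\|_S^2=\operatorname{avg}(1_S\,\psi\, R\psi)\le\|1_S\psi\|_{4/3}\|R\psi\|_4\le2\|\psi\|_1^{1/2}\|\psi\|_S^{1/2}\|R\psi\|_2.$$

Therefore

$$\|R\psi\|_2^2\le16\|\psi\|_1\|\psi\|_S. \tag{5}$$

Let $v_i$ be the rows of $(I-R)Y=(I-R)(I-P)Y$. Then $\operatorname{avg}_i\|v_i\|^2\le(1+\sqrt2)^2T\le6T$. Put $V_{ij}:=\langle v_i,v_j\rangle$. Since $I-R$ annihilates $F$, we have $(I-R)Z(I-R)^T=-2V$. With $U:=ZR^T$, whose rows are $U_i=RZ_i$, this reads

$$Z=U+U^T-RU-2V. \tag{6}$$

We first estimate the rows in $S$. Put

$$\Lambda^2:=\operatorname{avg}_i1_S(i)\|U_i\|_2^2,\qquad \sigma:=\sqrt{\zeta(\zeta+T)}.$$

Applying the bound on $R$ to each column gives $\operatorname{avg}_{i,j}(RU)_{ij}^2\le2\Lambda^2$. Hence, by (6),

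$$\big(\operatorname{avg}_i1_S(i)\|Z_i\|_S^2\big)^{1/2}\le4\Lambda+12T.$$

Now (5) and the definition of $S$ give $\Lambda^2\le1024\,\zeta(4\Lambda+12T)$. It follows that $\Lambda\lesssim\sigma$.

Next consider all rows, and put $\Lambda_1:=\operatorname{avg}_i\|U_i\|_2$. By (6),

$$\operatorname{avg}_i\|Z_i\|_S\le\Lambda_1+3\Lambda+12T.$$

Here the term $U^T$ costs only $\Lambda$, because its column index is restricted to $S$. By (5) and Cauchy–Schwarz, $\Lambda_1^2\le16\zeta(\Lambda_1+3\Lambda+12T)$. Since $\zeta\le\sigma\le\zeta+T$, we get $\Lambda_1\lesssim\sigma$.

Finally, weight (6) by $W$ and use $2|V_{ij}|\le\|v_i\|^2+\|v_j\|^2$:

$$\operatorname{avg}_{i,j}W_{ij}|Z_{ij}|\le2\sqrt\eta\,\Lambda_1+\sqrt{2\eta}\,\Lambda+12\eta T.$$

This proves the lemma. □

### 5.2 Global and local recovery

**Theorem 3** *There are absolute constants $c,r_0>0$ with the following property. Let $r\ge r_0$, let $X$ satisfy Assumptions 1–3, and let $q\in\{1,2\}$. The inequality*

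$$f_q(Y)-f_q(X)\ge\frac12\sum_{i<j}\big|d_{ij}(Y)^q-d_{ij}^q\big| \tag{7}$$

*holds in each of the following cases.*

*(i) The data are a $(c/\sqrt r)$-corruption, and $Y$ is any configuration in any dimension.*

*(ii) The data are a $c$-corruption, and $Y\in(\mathbb R^r)^n$ lies in a neighbourhood of $X$ that depends only on $X$.*

*Proof* Let the corrupted graph $B$ have degrees at most $\alpha n$, and put $\varepsilon:=\operatorname{avg}e_{ij}$. By Lemma 1(i), it suffices to prove $\operatorname{avg}(1_Be)\le\varepsilon/4$.

Set $W_{ij}:=2/d_{ij}$ on $B$ and $W_{ij}:=0$ elsewhere. By Assumption 3, $W\ge1$ on $B$, and Lemma 6 applies with $\eta:=16\alpha+4/r$.

(i) Since $\Omega$ annihilates $F$,

$$\sum_{i,j}\Omega_{ij}Z_{ij}=-2\operatorname{tr}(Y^T\Omega Y)\le-nT.$$

The diagonal of $Z$ is zero, so Assumption 2 gives $T\le3\sqrt r\,\zeta$. Also $\eta\sqrt r\le16c+4/\sqrt{r_0}$. For small $c$ and large $r_0$, Lemma 6 therefore yields, for every $Y$,

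$$\operatorname{avg}(W|Z|)\le\zeta/100. \tag{8}$$

This settles $q=2$.

For $q=1$, choose an index $l$ with $\operatorname{avg}_ie_{il}\le\varepsilon$. Project all $y_i$ onto the ball of radius $2$ about $y_l$, and mark the quantities of the new configuration with primes. Since $d_{il}\le2$, the point $y_i$ moves by at most $e_{il}$. Hence $|e_{ij}-e'_{ij}|\le e_{il}+e_{jl}$.

The new distances are at most $4$, so $|Z'_{ij}|\le6e'_{ij}$ and $\zeta'\le18\varepsilon$. On $B$ we have $e'_{ij}\le W_{ij}|Z'_{ij}|/2$. Applying (8) to the new configuration gives, for small $c$,

$$\operatorname{avg}(1_Be)\le\zeta'/200+2\alpha\varepsilon\le(0.09+2\alpha)\varepsilon\le\varepsilon/4.$$

(ii) Centre $X$ and $Y$, and let $J$ be the centring matrix. Then $YY^T-XX^T=-\frac12JZJ$, and hence

$$(I-P)YY^T=-\tfrac12(I-P)JZJ.$$

Near $X$, the $n\times r$ matrix $Y$ has its smallest singular value bounded away from zero. So $T\le C_X\zeta^2$, with $C_X$ depending only on $X$. In a small neighbourhood we thus have $T\le\zeta$, and Lemma 6 gives (8) whenever $\alpha\le c$. This settles $q=2$.

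For $q=1$, shrink the neighbourhood so that all $d_{ij}(Y)\le4$. Then $\operatorname{avg}(1_Be)\le\zeta/200\le6\varepsilon/200$. □

**Comment:** For $q=2$ without a dimension constraint, (1) is an SDP. Part (i) says that the true squared-distance matrix is its unique solution. The order $1/\sqrt r$ is therefore attained by a convex program. □

### 5.3 Random points on the sphere

**Proposition 1** *There are absolute constants $r_0,C_0$ such that, for $r\ge r_0$ and $n\ge r^{C_0}$, independent uniform points on the unit sphere of $\mathbb R^r$ satisfy Assumptions 1–3 with probability at least $1-1/n$.*

*Proof* The points are almost surely distinct and affinely spanning. Call a quantity *negligible* if its absolute value is at most $r^{O(1)}n^{-1/3}$. By Hoeffding's inequality, an average of about $n$ independent variables bounded by $r^{O(1)}$ differs negligibly from its mean, except with probability $e^{-n^{1/3}}$. We use this for polynomially many averages.

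*Assumption 1.* Put $\varphi(x):=(1,\sqrt r\,x)$. Then $\mathbb E\varphi\varphi^T=I$ and $\mathbb E\langle a,\varphi\rangle^4\le3\|a\|^4$. All empirical moments of $\varphi$ of degree at most four differ negligibly from their means. For large $C_0$ this gives Assumption 1. It also shows that $\Sigma:=\operatorname{avg}_i\varphi(x_i)\varphi(x_i)^T$ differs negligibly from $I$, so

$$nP_{ij}=\varphi(x_i)^T\Sigma^{-1}\varphi(x_j)=1+r\langle x_i,x_j\rangle+\text{negligible}. \tag{9}$$

*Assumption 2.* Let $\mu:=\mathbb E|\langle x,x'\rangle|$. The inner product has second moment $1/r$ and fourth moment at most $3/r^2$. Hölder's inequality gives $\mu\ge(3r)^{-1/2}$. Consider the kernel

$$H(x,x'):=\mu^{-1}\operatorname{sgn}\langle x,x'\rangle-r\langle x,x'\rangle.$$

By the Funk–Hecke theorem [17], its integral operator acts as a scalar $\lambda_l$ on the spherical harmonics of degree $l$. The kernel is odd, so $\lambda_l=0$ for even $l$. The choice of $\mu$ gives $\lambda_1=0$.

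For $l\ge3$, the space of harmonics has dimension $N_l\ge r^3/6$. Since $\sum_lN_l\lambda_l^2=\mu^{-2}-r\le3r$, we obtain

$$\lambda_l^2\le18/r^2,\qquad\sum_lN_l\lambda_l^4\le54/r.$$

Let $\mathbf H$ be the matrix with entries $H(x_i,x_j)/n$. The mean of $\operatorname{tr}\mathbf H^4$ is $\sum_lN_l\lambda_l^4+O(r^4/n)$. Changing one point changes this trace by $O(r^4/n)$. By the bounded differences inequality [21], the trace is at most $1/16$ except with probability $e^{-n^{1/3}}$. Then $\mathbf H\preceq\frac12I$, and

$$\Omega:=(I-P)(I-\mathbf H)(I-P)$$

satisfies $\Omega P=0$ and $\Omega\succeq\frac12(I-P)$.

Conditioning on $x_i$ and using $\lambda_0=\lambda_1=0$ shows that $\operatorname{avg}_jH(x_i,x_j)\varphi(x_j)$ is negligible. By the first formula in (9), so are the entries of $n\mathbf HP$, $nP\mathbf H$ and $nP\mathbf HP$. For $i\ne j$ we conclude that

$$n\Omega_{ij}=-1-\mu^{-1}\operatorname{sgn}\langle x_i,x_j\rangle+\text{negligible}.$$

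This is at most $3\sqrt r$ in absolute value.

*Assumption 3.* A spherical cap of chordal radius $u\le1$ has probability at most $u^{r-1}$. So all distances are at least $n^{-1/8}$, except with probability $n^{2-(r-1)/8}$.

Given $x_i$, the variables $d_{ij}^{-2}\,1\{n^{-1/8}\le d_{ij}<1/2\}$, $j\ne i$, are independent and bounded by $n^{1/4}$. Their mean is at most

$$\sum_{l\ge1}4^{l+1}2^{-l(r-1)}\le\frac1{2r}.$$

By Hoeffding's inequality, their sum exceeds $n/r$ with probability at most $\exp(-\sqrt n/(4r^2))$. A union bound over all the exceptional events completes the proof. □

Thms. 1–3 and Prop. 1 together prove (2).

## 6 An Explicit Example

The large constant in Thm. 2 comes from treating arbitrary configurations. On the sphere, the construction is elementary and its constant is small.

*Example 1* Take independent uniform points on the unit sphere, and partition their indices by residue modulo $m\le r$. Let $Y$ send the $g$th class to the $g$th coordinate vector, and let $B$ consist of the pairs within a class. Then $d_{ij}(Y)=0$ on $B$ and $d_{ij}(Y)=\sqrt2$ elsewhere.

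Let $d$ be the distance between two random points. For $q=1$ and $n\to\infty$, in probability,

$$\frac{e(B)}{\binom n2}\to\frac{\mathbb Ed}m,\qquad \frac{e(B^c)}{\binom n2}\to\Big(1-\frac1m\Big)\mathbb E|d-\sqrt2|.$$

The first limit is the larger one for $m:=\lceil\mathbb Ed/\mathbb E|d-\sqrt2|\rceil$.

Now $|d-\sqrt2|=2|\langle x,x'\rangle|/(d+\sqrt2)$. As $r\to\infty$, the variable $\sqrt r\langle x,x'\rangle$ has unit variance and tends in law to a standard normal. Thus $\mathbb Ed\to\sqrt2$ and $\mathbb E|d-\sqrt2|\sim(\pi r)^{-1/2}$, so $m\sim\sqrt{2\pi r}$. By Lemma 1(ii), for each large $r$ and with probability tending to one as $n\to\infty$,

$$\tau_1(X)\le\frac{1+o_r(1)}{\sqrt{2\pi r}}.$$

The leading term is about $4\%$ at $r=100$. With this many outliers, REE prefers a collapse onto the vertices of a simplex to the true configuration.

## 7 Conclusion

For complete data, unit weights, large $r$ and $n\ge r^{C_0}$, the best adversarial tolerance of REE has order $1/\sqrt r$. The limit belongs to the objective function. Strengthening the guarantee of [24] from stationarity to global optimality would not remove it, since above this threshold a global minimizer can be wrong while the truth is still a local minimizer.

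Two questions are left open. We do not know whether the constant $(2\pi)^{-1/2}$ in Example 1 is exact for the sphere. We also do not know whether weights supported on near neighbours, as in sensor networks, can tolerate a larger fraction of the *observed* distances.
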